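# Two-head Transformers Learn Forward Path Finding at a Sharp Rate via Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Huang, Liang and Chi (2025) showed that gradient descent teaches a one-layer, two-head transformer to find the root-to-goal path in a tree by chain of thought. Their guarantee covers perfect binary trees and needs $\widetilde O(\epsilon^{-3/2})$ iterations to reach loss $\epsilon$. We determine the true rate for the same model, loss and initialization. With $S$ node labels and learning rate $\eta$, the loss after $t$ iterations is at most $5S/(\eta t)$ beyond an explicit burn-in, and it is asymptotic to $(4S-7/2)/(\eta t)$. This holds for every distribution of tree shapes with a common size and goal depth, under mild restrictions on depth and degree. A loss-normalized learning rate converges linearly. Some restriction on the data is necessary: we give two trees, each learnable alone, on whose mixture gradient descent fails forever.

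**Keywords:** training dynamics of transformers, chain of thought, convergence rates, two-timescale analysis

## 1 Introduction

Chain of thought (CoT) lets a transformer write down intermediate results and read them back (Wei et al., 2022). Yang et al. (2025) gave a training guarantee for a task in which the model must also decide when to switch from one subroutine to another. Their work leaves two questions open.

- *Speed of learning.* Their bound scales as $\epsilon^{-3/2}$, requires a small learning rate, and has no matching lower bound.
- *Dependence on the data.* Their training trees all have the same shape. They remark that other types of trees should be easy to handle, but give no proof.

### 1.1 Forward path finding on trees

The task originates in Brinkmann et al. (2024). The prompt lists the edges of a tree, its root and a goal leaf. The model first climbs from the goal to the root, and then reads this trace in reverse to produce the root-to-goal path. One attention head selects the next edge, and the other reports the stage.

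Consider perfect binary trees of depth $m$ with $N$ nodes, labelled from $[S]$. Theorem 5 of Yang et al. (2025) assumes large $N$, $\eta\lesssim1/(mN)$ and $\epsilon<1/\mathrm{poly}(N)$. It gives loss $\epsilon$ after
$$O\big(S\eta^{-1}(m/\epsilon)^{3/2}\log(N/\epsilon)\big)$$
iterations. To our knowledge, this is the best previous guarantee for the problem.

### 1.2 Our contributions

- *Optimization.* For all tree shapes with a common size and goal depth (Assumption 1), and for $\eta\lesssim1/m$, we prove that $O(S\eta^{-1}(N^{3/4}+1/\epsilon))$ iterations suffice. At the largest permitted learning rates, this improves $\widetilde O(m^{5/2}NS\epsilon^{-3/2})$ to $O(mS(N^{3/4}+1/\epsilon))$. A loss-normalized learning rate needs only $O(mSN^{3/4}+S\log(1/\epsilon))$ iterations.
- *Sharpness.* With a constant learning rate, the number of iterations is $(1+o(1))(4S-7/2)/(\eta\epsilon)$ as $\epsilon\to0$. The constant does not depend on the size, depth or shape of the trees.
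- *Generalization.* The test loss decays as $1/t$ on every tree over the vocabulary.
- *A limitation of gradient descent.* Mixing two goal depths can keep the loss above $1/5$ at all times.

### 1.3 Related work

**Optimization theory for graph reasoning.** We take the model, the target attention patterns and the use of label symmetry from Yang et al. (2025). Our proofs do not rely on their theorems. Later work treats other models and objectives. Ma and Sojoudi (2026) study depth-first search with two layers and the cross-entropy loss, and Yang et al. (2026) study tree search trained by policy gradient. Ran-Milo et al. (2026) show that the data distribution decides whether reinforcement learning finds a chain traversal.

**Training dynamics of transformers.** Rates of order $1/t$, up to logarithms, are known for single-head token selection and teacher models (Wang et al., 2024; Zhang et al., 2026). Margin maximization by attention is studied by Tarzanagh et al. (2023) and Vasudeva et al. (2024).

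**Separable data and time scales.** Our analysis at small loss adapts margin and path-length arguments from separable classification (Soudry et al., 2018; Ji and Telgarsky, 2019; Lyu and Li, 2020). Loss-normalized steps follow Nacson et al. (2019). Separating fast from slow parameters is also a known device (Marion and Berthier, 2023). The main work here is to prove that both heads reach small loss from zero initialization.

**Notation.** Constants $c,C>0$ are absolute and may change between lines. From now on, $\widetilde O$ hides a fixed power of $mD\log N$, where $D$ bounds the number of children of a node. Unless stated otherwise, $o(1)$ refers to $m\to\infty$, uniformly in the other parameters. We put $\bar S=S-1$.

## 2 Formulation

**Tree and tokens.** Nodes carry distinct labels in $[S]$. The path from the goal leaf to the root is $v_0,v_1,\dots,v_m$. A token is a triple $(x,y,z)$ with $x\in\{0\}\cup[S]$, $y\in[S]$ and stage $z\in\{\mathsf f,\mathsf b\}$. It is embedded as $(a_x,a_y,s_z)$, where $a_0,\dots,a_S$ are orthonormal and so are $s_{\mathsf f},s_{\mathsf b}$.

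**Path finding.** The prompt consists of $(\mathrm{parent}(i),i,\mathsf f)$ for every node $i$, with $\mathrm{parent}(v_m)=0$, followed by $(0,v_0,\mathsf b)$. The desired outputs are
$$o_k=(v_{k-1},v_k,\mathsf b),\qquad o_{m+k}=(v_{m-k+1},v_{m-k},\mathsf f),\qquad k\in[m].$$

**Transformer architecture.** Suppose the last token is $(\cdot,q,z')$. Head 1 gives the token $(x,y,z)$ the score
$$a_x^\top B_1a_q+a_y^\top B_2a_q+s_z^\top B_3s_{z'}$$
and returns the softmax average of $(a_y,a_x)$. Head 2 uses matrices $C_1,C_2,C_3$ in the same way and returns the average of $s_z$. The two results are stacked to form $\widehat o_k$. We write $\Theta$ for the six matrices.

**Training and testing.** In training, step $k$ sees the prompt and $o_1,\dots,o_{k-1}$. We run
$$\mathcal L_{\rm train}=\tfrac12\,\mathbb E\sum_{k=1}^{2m}\|\widehat o_k-o_k\|^2,\qquad \Theta^{(t+1)}=\Theta^{(t)}-\eta_t\nabla\mathcal L_{\rm train}(\Theta^{(t)}),\qquad\Theta^{(0)}=0. \tag{1}$$
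Note that $0<\mathcal L_{\rm train}\le6m$. At test time the model reads its own outputs, and $\mathcal L_{\rm test}=\frac12\sum_k\|\widehat o_k-o_k\|^2$.

## 3 Construction of Transformers

Five numbers $\theta=(\mu,\lambda,\nu,\beta,\gamma)$ will describe each head, through the score
$$\mu1\{y=q\}+\lambda1\{x=0\}+\nu1\{x=q\}+\beta1\{z=z'=\mathsf b\}+\gamma1\{z=\mathsf b,z'=\mathsf f\}. \tag{2}$$
The first three indicators are the *node features*. Put $X=e^\mu$, $Y=e^\lambda$ and $W=e^\nu$. Training will select the directions
$$w_1=(2,-2,-2/S,-1,1)\ \text{ for head 1},\qquad w_2=(2,2,2/S,1,-1)\ \text{ for head 2}.$$

At step $k$, suppose that $N_k$ of the $\mathsf f$-tokens have no node feature and $d_k$ of them have $x=q$. Set $R_k=N_k+d_kW$. Then $d_1=0$, and $1\le d_k\le D$ for $k\ge2$.

**Path traversal.** For head 1, exactly one token has the desired output as its value. We call it the *target*. The other tokens with $y=q$ are *rivals*. The remaining $\mathsf b$-tokens are *bystanders*, and the remaining $\mathsf f$-tokens form the *background*. Define
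$$\chi=X/N,\qquad n=Ne^{-\beta},\qquad n'=Ne^{-\gamma}.$$
Divide the exponentiated scores by $e^\beta$ when $k\le m+1$, and by $e^\gamma$ otherwise. The resulting weights are as follows.

| Step | Target $A$ | Rivals $U$ | Bystanders | Background |
|---|---|---|---|---|
| $1$ | $\chi n$ | $XY$ | none | $n(R_k+Y)/N$ |
| $2,\dots,m$ | $\chi n$ | $X$ | $Y$ and $k-2$ ones | $n(R_k+Y)/N$ |
| $m+1$ | $X$ | $\chi nY$ | $Y$ and $m-1$ ones | $nR_k/N$ |
| $m+2,\dots,2m$ | $X$ | $2\chi n'$ | $Y$, $W$ and $m-2$ ones | $n'(R_k+Y)/N$ |

We call steps $2,\dots,m$ the *middle* steps, step $m+1$ the *turn*, and the steps after it *late*.

**Stage control.** For head 2, put $\Sigma=X+Y$ and $\Pi=XY$. The log-odds of the correct stage are
$$\begin{aligned}
u_1&=\beta+\log\frac{\Pi}{\Sigma+R_1},& u_k&=\beta+\log\frac{\Sigma+k-2}{\Sigma+R_k}\quad(\text{middle}),\\
u_{m+1}&=-\beta+\log\frac{\Pi+R_{m+1}}{\Sigma+m-1},& u_k&=-\gamma+\log\frac{X+\Sigma+R_k}{\Sigma+W+m-2}\quad(\text{late}).
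\end{aligned}\tag{3}$$

## 4 Training Dynamics and Generalization of Transformers

Below, $m_0$ and $C_0$ are large absolute constants, and $c_0$ is a small one.

**Assumption 1 (training distribution).** The shape is drawn from an arbitrary distribution on rooted trees with $N$ nodes, at most $D$ children per node, and a marked goal leaf at depth $m$. Distinct labels are then assigned uniformly at random. We require $m\ge m_0$ and $S\ge N\ge(mD)^{C_0}$.

This includes the setting of Yang et al. (2025), where $D=2$, $N=2^{m+1}-1$ and $N$ is large.

### 4.1 Optimization for forward reasoning

**Theorem 1 (Convergence).** *Suppose Assumption 1 holds and $0<\eta_t\le c_0/\mathcal L_{\rm train}(\Theta^{(t)})$. Put $\tau_t=\sum_{j<t}\eta_j$. Then*
$$\mathcal L_{\rm train}(\Theta^{(t)})\le\frac{5S}{\tau_t}\qquad\text{whenever }\tau_t\ge SN^{3/4}.$$

Every constant $\eta\le c_0/(6m)$ is permitted, which gives the first iteration bound in Section 1.2. For the second, take $\eta_t=c_0/\mathcal L_{\rm train}(\Theta^{(t)})$. The burn-in then lasts $O(mSN^{3/4})$ iterations, and afterwards $\tau_{t+1}\ge(1+c_0/(5S))\tau_t$.

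**Theorem 2 (Exact rate).** *Suppose Assumption 1 holds and $\eta_t=\eta\le c_0/(6m)$. Then*
$$\lim_{t\to\infty}\eta t\,\mathcal L_{\rm train}(\Theta^{(t)})=4S-\tfrac72 .$$
*Each head contributes half of this limit, and the parameters of head $i$ satisfy $\theta^{(t)}/\log t\to w_i/2$.*

### 4.2 Generalization

**Theorem 3 (Unseen trees).** *In the setting of Theorem 2, let $\eta t\ge S^{10}$. Every tree with $\widetilde N$ distinct labels from $[S]$ and goal depth $\widetilde m\ge2$ satisfies*
$$\mathcal L_{\rm test}\le C\widetilde m^3D^2\widetilde N^2\,\frac S{\eta t}.$$

Theorem 6 of Yang et al. (2025) has a smaller prefactor. However, it decays as $\widetilde O(t^{-2/3})$, and only beyond an unspecified threshold that depends on the test tree.

### 4.3 Training on mixed depths

**Theorem 4 (Failure on a mixture).** *Let $m\ge m_0$ and $S\ge N\ge(2m^3)^{C_0}$. Take two binary trees with $N$ nodes and goal depths $m$ and $m^3$, in which every non-leaf node on the goal path has two children. Choose one with probability $1/2$ each, and label it uniformly. For all learning rates permitted in Theorem 1,*
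$$\mathcal L_{\rm train}(\Theta^{(t)})\ge1/5\qquad\text{for every }t.$$

Each of the two trees satisfies Assumption 1 by itself. On the mixture, head 2 learns to guess the stage from the length of the trace, and this shortcut traps it.

## 5 Conclusion

Gradient descent learns two-stage path finding at the rate $(4S-7/2)/(\eta t)$, whatever the shapes of the training trees within Assumption 1. Like the earlier result, ours concerns population gradients and large trees. We do not claim that the burn-in or the prefactor in Theorem 3 is optimal. Finite-sample guarantees, and a description of the learnable mixtures, remain open.

## A Convergence Analysis

The training loss is a sum of two terms, one for each head, so we treat the heads separately. Let $L$ be the loss of the head under study and $\ell_k$ its loss at step $k$. We call the components of $F=-\nabla_\theta L$ *forces*. The symbol $\Delta$ denotes the change in one iteration.

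We choose $C_0$, and then $m_0$, so large that each of the finitely many terms $\widetilde O(N^{-0.01})$ below is $o(1)$.

**Loss simplification and gradient computation.** For head 1, let $p_i$ be the attention on token $i$ and $p_*$ the attention on the target. Let $\delta_i$ be the value of token $i$ minus the desired output. Then
$$\ell=\tfrac12\sum_{i,j}p_ip_j\langle\delta_i,\delta_j\rangle,\qquad\langle\delta_i,\delta_j\rangle=\sum_{b\in\{x,y\}}1\{b_i\ne b_*\}1\{b_j\ne b_*\}(1+1\{b_i=b_j\}). \tag{4}$$
Put $r_i=\sum_jp_j\langle\delta_i,\delta_j\rangle$. We have $r_*=0$, $0\le r_i\le4(1-p_*)$ and $\sum_ip_ir_i=2\ell$. The force on the score of token $i$ is $p_i(2\ell-r_i)$, and these forces sum to zero.

Each non-target token is wrong in some coordinate. Hence any set of such tokens with total attention $\phi$ satisfies $\|\sum p_i\delta_i\|^2\ge\phi^2/2$. In particular,
$$(1-p_*)^2/4\le\ell\le2(1-p_*)^2 .$$

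For head 2, $\ell_k=(1+e^{u_k})^{-2}$ and
$$F=\mathbb E\sum_kg_k\nabla u_k,\qquad g_k=\frac{2e^{u_k}}{(1+e^{u_k})^3}=\frac{2\ell_k}{1+e^{-u_k}}.$$

**Lemma 1 (Reduction).** *For uniformly labelled trees, the scores of the iterates equal (2) up to a term common to all tokens. Moreover $\Delta\theta=\eta_tPF$, where the symmetric matrix $P$ is defined by*
$$PF=\Big(\frac{F_\mu}{\bar S},\ \frac{F_\lambda+F_\nu/S}{\bar S},\ \frac{F_\nu+F_\lambda/S}{\bar S},\ 2F_\beta,\ 2F_\gamma\Big).$$

*Proof.* By orthonormality, (1) is gradient descent on the entries $a_i^\top B_1a_j$, $a_i^\top B_2a_j$ and $s_z^\top B_3s_{z'}$. The loss is invariant under permutations of the labels, and therefore so are the iterates.

Thus $a_i^\top B_1a_j$ takes one value for $i=0$, one for $i=j$, and one otherwise. These classes contain $S$, $S$ and $S\bar S$ entries. The first two values minus the third are $\lambda$ and $\nu$. Likewise, $\mu$ is the diagonal value of $a_i^\top B_2a_j$ minus the off-diagonal value. Finally, $\beta$ and $\gamma$ are $(s_{\mathsf b}-s_{\mathsf f})^\top B_3s_{z'}$ for $z'=\mathsf b,\mathsf f$.

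Entries of a class share its derivative equally. For example,
$$\Delta\lambda=\eta_tF_\lambda/S+\eta_t(F_\lambda+F_\nu)/(S\bar S).$$
The other coordinates, and head 2, are computed in the same way. ∎

We call $\mu,\lambda,\nu$ *slow* and $\beta,\gamma$ *fast*. Define the dual norms
$$\|F\|_*^2=F^\top PF,\qquad\|\theta\|^2=\theta^\top P^{-1}\theta=\bar S\Big(\mu^2+\lambda^2+\frac{(\nu-\lambda/S)^2}{1-S^{-2}}\Big)+\frac{\beta^2+\gamma^2}2 .$$
Here $\|F\|_*$ is also the Frobenius norm of the gradient with respect to the head's matrices. Let $w_2'$ be $w_2$ with its last coordinate replaced by $-3$. Then
$$\|w_1\|^2=\|w_2\|^2=8S-7,\qquad\|w_2'\|^2=8S-3 .$$

**Lemma 2 (Descent).** *The first and second derivatives of $\ell_k$ in $\theta$ are $O(\ell_k)$. In one iteration, fast variables change by at most $0.01$, slow variables change by $O(1/S)$, and*
$$L_{t+1}=L_t-(1+O(\eta_tL_t))\,\eta_t\|F_t\|_*^2 . \tag{5}$$
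*In particular, $L_t$ is nonincreasing.*

*Proof.* For either head, $\ell_k$ is a nonnegative combination of products $p_ip_j$. The first two derivatives of $\log p_i$ are bounded, which proves the first claim. The rest follows from Taylor's theorem, $P\preceq2I$ and $\eta_tL_t\le c_0$. ∎

### A.1 Proof of Theorem 1

#### A.1.1 Proof outline

Put $\ell_*=(mD)^{-4}$. The first lemma brings the loss down to $\ell_*$, and the second applies from then on.

**Lemma 3 (Burn-in).** *Each head reaches $L\le\ell_*$ no later than the time at which $\tau_t$ passes $SN^{3/4}/20$.*

**Lemma 4 (Margins).** *Suppose $L\le\ell_*$, and put $\rho=16D\sqrt L=o(1)$.*

1. *For head 1, $\langle F,w_1\rangle\ge2L(1-O(\rho))$. Each of $e^\beta$, $e^{\lambda-\beta}$, $e^{-\mu-\beta}$ and $e^{-\gamma}$ is at most $\rho$.*
2. *For head 2, $\langle F,w_2'\rangle\ge2L(1-O(\rho))$, and*
$$\langle F,w_2\rangle\ge2L\big(1-O(\rho)-O((N+DW)/\Sigma)\big).$$
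*Moreover, $e^{-\beta}\le\rho$, $e^\gamma\le2N\rho$, $\min\{X,Y\}\ge1/(2\rho^2)$ and $R_{m+1}\le\Pi$.*

During the burn-in $\eta_t\le c_0/\ell_*$, so it ends with $\tau_t\le SN^{3/4}/10$. Afterwards, Lemma 4 and the Cauchy–Schwarz inequality give $\|F\|_*^2\ge(1-o(1))L^2/(2S)$. By (5), with $c_0$ small,
$$\frac1{L_{t+1}}-\frac1{L_t}\ge\frac{0.45\,\eta_t}S .$$
For $\tau_t\ge SN^{3/4}$, each head therefore has $L_t\le S/(0.45\cdot0.9\,\tau_t)\le2.5S/\tau_t$. This proves Theorem 1. ∎

#### A.1.2 Proof of Lemma 4

Some training shape has loss at most $L$. On that shape, the odds of attending to a wrong token are at most $4\sqrt L$ at every step. These odds depend on the shape only through $R_k$. Since $N/2\le N_k\le2N$, changing the shape changes them by a factor of at most $4D$. So all odds are at most $\rho$.

*Head 1.* The four stated bounds are ratios of weights at step 2, at the turn, and at a late step. Under $w_1$, the score of the target exceeds that of any other token $i$ by a gap $b_i\in[1,5]$. With $b_*=0$,
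$$-\partial_{w_1}\ell=\sum_ip_ir_i\Big(b_i-\sum_jp_jb_j\Big)\ge2\ell(1-5\rho).$$

*Head 2.* By (3), $u_2\le\beta$, and late steps have $u_k\le-\gamma+\log(2N)$. This gives the bounds on $\beta$ and $\gamma$.

Adding $u_m$ and $u_{m+1}$ gives $\Pi+R_{m+1}\ge\rho^{-2}(\Sigma+R_m)$. Since $R_{m+1}\le4DR_m$, it follows that $\Pi\ge(\Sigma+R_m)/(2\rho^2)$. Consequently,
$$\min\{X,Y\}\ge\Pi/\Sigma\ge1/(2\rho^2),\qquad R_{m+1}/\Pi\le8D\rho^2 .$$
Differentiating (3) gives
$$\partial_{w_2}u_k\ge\begin{cases}1-2m/\Sigma,&k\le m,\\ 1-4R_{m+1}/\Pi,&k=m+1,\\ 1-2\min\{1,R_k/\Sigma\},&k\ge m+2.\end{cases}$$
The first two bounds are $1-O(\rho)$. Replacing $w_2$ by $w_2'$ adds $2$ to the third. The claims follow because $2\ell_k(1-\rho)\le g_k\le2\ell_k$. ∎

#### A.1.3 Tools for Lemma 3

Define $h_t=\eta_t/\bar S$ and the *slow time* $\sigma_t=\tau_t/\bar S$. We consider only iterations with $L>\ell_*$ and $\sigma_t\le N^{3/4}$. On these, $\eta_t=\widetilde O(1)$ and $h_t=\widetilde O(1/N)$. Each slow variable moves by $h_t$ times its force, up to an error $h_t\widetilde O(1/N)$.

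Put $e_t=N^{-0.9}+|F_\beta|$. By (5), $\sum_t\eta_tF_\beta^2=O(m)$. The Cauchy–Schwarz inequality then gives
$$\sum_th_te_t=O\Big(N^{-0.15}+\sqrt{mN^{3/4}/\bar S}\Big)=\widetilde O(N^{-1/8}). \tag{6}$$
Thus any multiple $\widetilde O(F_\beta)$ has a negligible total effect on a slow variable. We use two elementary principles.

**Drift.** Let $z_t$ have increments $o(1)$. Suppose that for $t\ge t_0$ we have $\Delta z\ge h_t(v-\widetilde O(e_t))$ whenever $z_t\le b$, where $v\ge0$. Then
$$z_t\ge\min\{b,\ z_{t_0}+v(\sigma_t-\sigma_{t_0})\}-o(1).$$
To see this, sum from the last time at which $z>b$, or from $t_0$, and apply (6). By induction, the hypothesis is needed only at values that the conclusion allows.

**Barrier.** A quantity that changes by a factor of at most $1.02$ per iteration cannot cross a window of ratio $2$ in which it always moves the other way.

For each head we impose standing conditions. We verify them with slack along the way, so they hold by induction on $t$.

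#### A.1.4 Training dynamics of head 2

The standing conditions are $1/2\le X,Y\le N^{0.51}$, $W\le2$ and $\sigma\le N^{0.4}$. Under them, the values of $u_k$ for different shapes agree up to $o(1)$. Put
$$G=\mathbb E\sum_{k\le m}g_k,\qquad G'=\mathbb Eg_{m+1},\qquad\text{so that}\qquad F_\beta=G-G'.$$

**Step 1: negligible terms.** We always have $F_\gamma\le0$, and hence $\gamma\le0$. By (3), the late steps contribute $\widetilde O(N^{-0.98})$ to the loss and to every force. For $k\le m+1$ we have $|\partial_\nu u_k|=O(D/N)$. Therefore $W=1+o(1)$.

**Step 2: $X$ and $Y$ stay balanced.** The loss of steps $k\le m+1$ depends on $X,Y$ only through $\Sigma$ and $\Pi$, and it decreases in $\Pi$. Up to errors $\widetilde O(N^{-0.98})$, we can thus write
$$F_\mu=XG_\Sigma+G_\Pi,\qquad F_\lambda=YG_\Sigma+G_\Pi,\qquad0\le G_\Pi=O(m).$$
It follows that
$$\Delta(X^{-1}-Y^{-1})=-h_tG_\Pi(X^{-1}-Y^{-1})+h_t\widetilde O(N^{-0.98}).$$
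Hence $|X^{-1}-Y^{-1}|=\widetilde O(N^{-0.58})$ and $X/Y=1+o(1)$.

**Step 3: the sigmoids do not saturate.** For $k\le m$, (3) gives
$$u_k\ge u_m-\log(5m),\qquad u_k+u_{m+1}\ge\log\frac{1+\Pi/N}{5m},\qquad u_m+u_{m+1}\ge-o(1). \tag{7}$$

Initially $e^{u_m}\ge1/N$. When $u_m\le-3$, we have $G\ge e^{u_m}$ and $G'\le3e^{2u_m}$, so $F_\beta\ge G/2$. The slow forces are then $O(G)+\widetilde O(N^{-0.98})$. Therefore $\Delta u_m\ge\eta_te^{u_m}/2$, and $e^{-u_m}$ decreases by at least $c\eta_t$.

So $u_m$ passes $-3$ in slow time $O(1)$, and it stays above $-4$ thereafter. During this transient the slow forces are $\widetilde O(e_t)$, so the slow variables remain $o(1)$.

If $e^{u_{m+1}}\in[m^{-4}/2,m^{-4}]$, then (7) gives $G=O(m^{-5})$, while $G'\ge m^{-4}/2$. This window is a barrier, and $u_{m+1}$ starts above it. After the transient we therefore have $g_k\ge cm^{-4}\ell_k$ for all $k\le m+1$. In particular,
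$$G+G'\ge1/\widetilde O(1). \tag{8}$$

**Step 4: $\Pi$ grows.** Let $\partial=\partial_\mu+\partial_\lambda$ and $\kappa=\Sigma/(\Sigma+m-1)$. By (3),
$$\partial u_k-\kappa\ge\frac\Sigma{(\Sigma+m)^2}-\frac{2\Sigma}N\quad(k\le m),\qquad\partial u_{m+1}+\kappa\ge\frac\Pi{\Pi+N}.$$
Since $G-G'=F_\beta$, we obtain
$$F_\mu+F_\lambda\ge\frac{G+G'}2\Big[\frac\Sigma{(\Sigma+m)^2}-\frac{2\Sigma}N+\frac\Pi{\Pi+N}\Big]-\widetilde O(e_t).$$
Step 2 gives $\Pi=(1+o(1))\Sigma^2/4$. So the bracket is at least $N^{-1/3}/\widetilde O(1)$: use its first term when $\Sigma\le N^{1/3}$, and its last term otherwise.

By the drift principle, $X,Y\ge1-o(1)$. By (8), $\log\Pi$ also has drift at least $N^{-1/3}/\widetilde O(1)$ after the transient.

**Step 5: conclusion.** Suppose $\Pi\ge N^{1.01}$. By (7), one of $G,G'$ is $\widetilde O(N^{-0.01})$. Then (8) gives $|F_\beta|\ge1/\widetilde O(1)$, so the slow forces are $\widetilde O(e_t)$. The drift principle yields $\Pi\le2N^{1.01}$. Together with Step 2, this verifies $X,Y\le N^{0.51}$.

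This upper bound and Step 4 cannot both hold for more than $\widetilde O(N^{1/3})$ units of slow time. So $L\le\ell_*$ is reached before $\sigma=N^{0.4}$. ∎

#### A.1.5 Training dynamics of head 1

The standing conditions are
$$X\ge0.999,\qquad Y\le\bar Y,\qquad W\le2 .$$
The absolute constant $\bar Y$ is fixed at the end of Phase I. Other constants may depend on it, unless we say otherwise.

**An ideal context.** Let $H$ be the sum of the bystander weights and $Q$ the sum of their squares. Put $J=n+H$ and $Z=A+U+J$, with $n'$ in place of $n$ at late steps.

In the *ideal* context, the background has total weight exactly $n$ (or $n'$). This weight is spread over infinitely many tokens with new labels and no node features. Also, the rival shares no label with a bystander. By (4), the ideal loss is $(J^2+JU+U^2+Q)/Z^2$. Define
$$\begin{aligned}
f_A&=2(J^2+JU+U^2+Q)/Z^3,\\
f_U&=[J(J-U)-A(J+2U)+2Q]/Z^3,\\
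f_J&=[U(U-J)-A(2J+U)+2Q]/Z^3 .
\end{aligned}$$
The forces on the target, the rivals and the background are $Af_A$, $Uf_U$ and $nf_J$. A bystander of weight $\omega$ receives the force $\omega f_J-2\omega^2/Z^2$. The ideal forces on the parameters are therefore
$$\begin{aligned}
F_\mu&=\textstyle\sum_k(Af_A+Uf_U),\\
F_\lambda&=\textstyle(Uf_U)_1+(Uf_U)_{m+1}+\sum_{k\ge2}(Yf_J-2Y^2/Z^2),\\
F_\nu&=\textstyle\sum_{k\ge m+2}(Wf_J-2W^2/Z^2),\\
F_\beta&=\textstyle-\sum_{k\le m+1}nf_J-\sum_{k\le m}Af_A-(Uf_U)_{m+1},\\
F_\gamma&=\textstyle-\sum_{k\ge m+2}(n'f_J+Uf_U).
\end{aligned}\tag{9}$$

**Lemma 5 (Approximation).** *Under the standing conditions, the true losses and forces equal the ideal ones up to $\widetilde O(1/N)$. If $X\le m^2$, we may also set $\chi=0$. In that case a step contributes an error of only $\widetilde O(\pi(1-\pi)/N)$ to $F_\beta$ or $F_\gamma$, where $\pi$ is its attention on $\mathsf b$-tokens.*

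*Proof.* The force on a parameter with feature $\phi$ is
$$\tfrac12\sum_{i,j,l}p_ip_jp_l\langle\delta_i,\delta_j\rangle(2\phi_l-\phi_i-\phi_j).$$
This expression and (4) differ from their ideal versions for three reasons.

1. The background weight is off by a factor $1+\widetilde O(1/N)$.
2. For a given token $i$, only $O(D)$ background tokens have a node feature or share a coordinate with $i$ or the target. They carry a fraction $\widetilde O(1/N)$ of the background weight.
3. For $k>m$, the rivals share their $x$-coordinate with one bystander. The product of their attentions is $O(U/Z^2)=O(1/N)$.

This proves the first claim. When $X\le m^2$, the $\mathsf f$-tokens with $y=q$ can be included among the exceptions in item 2, and item 3 disappears. For $\beta$ and $\gamma$, only triples containing both stages contribute. Their total mass is at most $3\pi(1-\pi)$, and items 1 and 2 affect a fraction $\widetilde O(1/N)$ of it. ∎

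We always set $\chi=0$ when $X\le m^2$. We also use the bound $|UJ(J-U)|/(U+J)^3\le1/(6\sqrt3)<0.1$.

**Confinement of the fast variables.** We need three estimates.

(a) Suppose $X\le m^2$ and $n'\ge m/100$. At late steps $XJ\ge1.008m$ and $Q\le1.001m$. Each such step contributes $2n'(XJ-Q)/Z^3$ to $F_\gamma$, and this dominates its error. Hence $F_\gamma\ge cmn'XJ/Z^3$.

(b) Suppose $X\ge m^2$ and $n'\le m$. Late steps then have $1-p_*=o(1)$. Let $\phi$ be their attention on $\mathsf f$-tokens. Bystanders are wrong in both coordinates, so (4) gives
$$\sum_{i\text{ of stage }\mathsf f}p_ir_i\ge\phi(1-p_*-\phi)+\phi^2/2\ge\phi(1-p_*)/2\ge2\ell\phi .$$
Thus $F_\gamma\ge0$, with no error term.

(c) Suppose $X\le m^2$ and $n\ge10(X+m)$. Each middle step contributes $n[X(J-X)-2Q]/Z^3\ge cX/n$ to $F_\beta$. Step 1 and the turn contribute $O(X/n)$. Hence $F_\beta\ge cmX/n$.

For $X>m^2$, restoring $\chi$ changes the contribution of each step by $O(\chi)$. So $F_\beta\ge cm$ when $n/(X+m)\in[10,20]$ and $\chi\le\chi_0$, where $\chi_0$ is a small constant.

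**Training dynamics of Phase 0.** While $X,Y,W\le2$, the tokens with node features receive attention $O(1/k+D/N)$ at step $k$. So the slow forces are $O(\log m)$.

By (a) and (c), $n'$ and $n$ decrease by at least $cm\eta_t$ per iteration until they pass $m/100$ and $10(X+m)$, respectively. This takes slow time $O(1/m)$, during which the slow variables remain $o(1)$. From then on, (a)–(c) provide barriers:
$$n'\le m/50\ \text{ always},\qquad n\le20(X+m)\ \text{ until }\chi\text{ first exceeds }\chi_0 . \tag{10}$$

At late steps we now have $J\in[0.99m,1.03m]$, $U\le X$ and $U/Z=\widetilde O(1/N)$. In particular, $f_J\le2(Q-XJ)/Z^3$. This has three consequences.

- If $W\ge1$, then $F_\nu\le\widetilde O(1/N)$, since $Q\le(X+1)J$. Hence $W\le1+o(1)$ at all times.
- The late steps contribute at most $2mQ/Z^3=o(1)$ to $F_\lambda/Y$.
- Up to $\widetilde O(1/N)$, their contribution to $F_\mu$ is $2(m-1)X(J^2+Q)/(X+J)^3$, which lies in
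$$\big[\,1.7X(1+X/m)^{-3},\ 3m^3/X^2\,\big]. \tag{11}$$

**Training dynamics of Phase I.** This phase brings $X$ to order $m$ and $n$ to order $X$.

*Step 1: control of $Y$ and $1/n$.* Start from $t=0$, and suppose that $X\le m^2$ and $\sigma=O(1)$. We claim that
$$Y\le2e^\sigma,\qquad 1/Y\le C(\sigma),\qquad1/(\bar Sn)\le C(\sigma), \tag{12}$$
where $C(\sigma)$ does not depend on $\bar Y$. We argue by induction on $t$.

For $k\ge2$ we have $|f_J|\le C(X+Y+1)/Z^2$. Also $\sum_{k\ge2}(X+1)/Z^2=O(1)$, since $Z\ge X+\min\{k,m\}-2$. Hence $F_\lambda\ge-C(1+Y)^2$. The upper bound on $Y$ therefore implies the lower bound.

For the remaining bounds, consider
$$\Psi=\frac1Y-\frac1{2\bar Sn}.$$
Since $|F_\beta|/n=\widetilde O(1)$, the second-order terms in its update are $h_t\widetilde O(e_t)$. Thus
$$\Delta\Psi=-h_t(F_\lambda/Y+F_\beta/n)+h_t\widetilde O(e_t).$$
In the ideal expression for $F_\lambda/Y+F_\beta/n$, the terms $f_J$ with $2\le k\le m+1$ cancel. Late steps have $f_J\le2Q/Z^3=O(m^{-2})$. Therefore
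$$\frac{F_\lambda}Y+\frac{F_\beta}n\le\Phi\Big(\frac1Y+\frac1n\Big)+o(1),\qquad\Phi=(Uf_U)_1=\frac{XYn(n-XY)}{(n+XY)^3}\le0.1 .$$

If $\Phi>0$, then $n>XY$. In that case $\Psi\ge1/(2Y)$ and $\Phi(1/Y+1/n)\le\Psi/2$. So, as long as $\Psi>0$,
$$\Delta\Psi\ge-h_t\big(\Psi/2+o(1)+\widetilde O(e_t)\big).$$
By (6), $\Psi\ge e^{-\sigma}/2$. This gives $Y\le2e^\sigma$ and $1/(\bar Sn)\le2/Y$, proving (12).

*Step 2: $X$ reaches $2m$.* Suppose $X\le2m$. Each step $k\le m$ contributes at least $-0.1$ to $F_\mu$. A negative contribution requires $J<U$, which happens at no more than $\min\{m,X+2\}$ steps. The turn contributes a nonnegative amount. By (11),
$$F_\mu\ge1.7X(1+X/m)^{-3}-0.1\min\{m,X+2\}-\widetilde O(1/N)\ge X/100 .$$
The last inequality is checked separately for $X\le4$, for $4\le X\le m$, and for $m\le X\le2m$.

So $1/X$ decreases by at least $h_t/200$ per iteration, and $X$ reaches $2m$ by $\sigma=202$. The same inequality keeps $X\ge1.9m$ at all later times.

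*Step 3: $n$ reaches $X/5$.* While $n\le X/5$, the steps $k\le m+1$ have $J\le3X/4$. For $X\le m^2$, the middle steps then satisfy
$$f_J\ge\frac1{25X},\qquad Uf_U\le-\frac J{25X}.$$
Together with (11), this gives $F_\mu\le-m^2/(60X)+3m^3/X^2+O(1)$. The right side is negative on $[400m,500m]$, so $X\le500m$. Next,
$$F_\beta\le-\frac{(m-1)n}{25X}+\frac{2n}X+\frac n{XY}+\widetilde O(n/N)\le-cn,$$
where $c$ does not depend on $\bar Y$.

Thus $1/n$ decreases by at least $c\eta_t$ per iteration. By (12), it starts below $C(202)\bar S$. Hence $n\ge X/5$ is reached by some slow time $\bar\sigma$ that does not depend on $\bar Y$. We now fix
$$\bar Y=4\max\{80,\,2e^{\bar\sigma}\}.$$

**Training dynamics of Phase II.** This phase lasts until $\chi\ge40\bar Y$. It contains a long plateau, on which the leading terms of $F_\mu$ cancel.

*Step 1: $n\ge X/10$.* Since $n\le J$, the middle steps satisfy
$$nf_J+Af_A\ge nX(X-J)/Z^3 .$$
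When $n/X\in[1/10,1/5]$, this is at least a positive constant. Step 1 and the turn contribute $O(1)$, so $F_\beta\le-cm$. This window is a barrier.

*Step 2: a balance identity.* The terms $(Af_A)_k$ for $k\le m$, and the term $(Uf_U)_{m+1}$, are $O(\chi)$. Also $\chi/n\le10/N$. Dividing the formula for $F_\beta$ in (9) by $n$ gives
$$\sum_{k\le m+1}f_J=\widetilde O(e_t). \tag{13}$$
Let $\bar f_k$ be the value of $f_J$ at step $k$ with $\chi$ set to $0$. Then $f_J-\bar f_k=O(\chi/n)=O(1/N)$.

*Step 3: $X$ grows.* The token forces sum to zero, so $F_\beta$ is also the total force on the $\mathsf b$-tokens at steps $k\le m+1$. Subtracting it from $F_\mu$, and using (11), we get
$$F_\mu-F_\beta\ge\sum_{k\le m}Af_A+(Uf_U)_{m+1}-\sum_{k\le m+1}H_kf_J+\frac{cm^3}{X^2}-\widetilde O(1/N).$$
For $k\le m$ we have $Z=O(n)$, and hence $Af_A\ge c\chi$. So the first two terms sum to at least $cm\chi$. By (13), every $\kappa\in[0,2m]$ satisfies
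$$F_\mu\ge cm\chi+\frac{cm^3}{X^2}+\Xi_\kappa-\widetilde O(e_t),\qquad\Xi_\kappa=\sum_{k\le m+1}(\kappa-H_k)\bar f_k .$$

We choose $\kappa$ so that $\Xi_\kappa\ge-o(m^3/X^2)$. The terms $2Q/Z^3$ in $\bar f_k$ contribute $O(m^3/X^3)$ in total, so we discard them. What remains is
$$\bar f_1\ge-\frac{0.1}n,\qquad\bar f_k=\varphi(J_k)=\frac{X(X-J_k)}{(X+J_k)^3}\ \ (\text{middle}),\qquad\bar f_{m+1}=-\frac{2XJ}{(X+J)^3}.$$
Step 1 and the turn always contribute $O(m/X)$. There are four cases.

- *$X\le m^{3/2}$.* Let $\kappa$ be the point of $[0,2m]$ nearest to $X-n$. Then $\kappa-H_k$ and $\varphi(J_k)$ never have opposite signs. Also $m/X=o(m^3/X^2)$.
- *$X>m^{3/2}$ and $n\ge X$.* Take $\kappa=0$. Every term is nonnegative.
- *$X>m^{3/2}$ and $n\le X/2$.* Take $\kappa=2m$. The middle steps contribute at least $cm^2/X$, which dominates $O(m/X)$.
- *$X>m^{3/2}$ and $X/2<n<X$.* Let $\kappa=(1/2+o(1))m$ be the mean of $H_2,\dots,H_m$. The function $\varphi$ decreases on $[0,2X]$, so the middle sum is nonnegative by Chebyshev's sum inequality. Step 1 and the turn together contribute at least
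$$\frac m{2n}\Big(\frac{2Xn^2}{(X+n)^3}-0.1-o(1)\Big)\ge\frac m{2n}\Big(\frac4{27}-0.1-o(1)\Big)>0 .$$

In all cases,
$$F_\mu\ge c\Big(\frac{mX}N+\frac{m^3}{X^2}\Big)-\widetilde O(e_t)\ge cN^{-2/3}-\widetilde O(e_t). \tag{14}$$
By the drift principle, Phase II lasts for slow time $O(N^{2/3}\log N)$.

*Step 4: $Y$ stays bounded.* Until $\chi$ exceeds $\chi_0$, (10) gives $n\le40X$. Suppose $Y\ge80$. At step 1 we then have $2n\le U\le10\bar Yn$, so $(Uf_U)_1\le-c+O(\chi)$.

The term $(Uf_U)_{m+1}$ is $O(\chi)$. By (13), the other terms of $F_\lambda$ sum to at most $o(1)+\widetilde O(e_t)$. For small enough $\chi_0$, we get $F_\lambda\le\widetilde O(e_t)$, and hence $Y\le\bar Y/4+o(1)$.

Once $\chi$ has exceeded $\chi_0$, (14) ends the phase within slow time $O(1/m)$. During this period the bystanders receive attention $\widetilde O(1/N)$, so $F_\lambda=O(1)$. Thus $Y\le\bar Y/3$ at the end of Phase II.

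**Training dynamics of Phase III.** We show that $\chi\ge1$, $e^\beta\le1/\bar Y$ and $Y\le\bar Y/2$ throughout this phase.

For $\chi\ge1$, the bystanders and the late steps contribute only $\widetilde O(1/N)$. Dividing all weights by $n$, we may take $J=1$, $Q=0$ and
$$(A,U)=\begin{cases}(\chi,\ \chi e^\beta Y),&k=1,\\(\chi,\ \chi e^\beta),&\text{middle steps},\\(\chi e^\beta,\ \chi Y),&k=m+1.\end{cases}$$
In this form,
$$Uf_U=\frac{U(1-U-A-2AU)}{Z^3},\qquad Af_A+Uf_U=\frac{A(2+U)+U(1-U)}{Z^3}. \tag{15}$$
For $k\le m$ we have $A\ge\max\{1,U\}$. Hence $Uf_U\le0$ and $Af_A+Uf_U\ge c/\chi^2$.

*Step 1: the three bounds persist.*

- If $\chi\in[1,2]$, then $F_\mu\ge cm-O(1)>0$.
- If $e^\beta\in[1/(2\bar Y),1/\bar Y]$, each middle step has $Uf_U\le-c$, so $F_\beta<0$. At the start of the phase, $e^\beta\le10/\chi\le1/(4\bar Y)$.
- If $Y\ge1$, the turn also has $Uf_U\le0$, so $F_\lambda\le\widetilde O(1/N)$.

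*Step 2: $\chi$ becomes large.* Put $\Lambda=m^2/\ell_*$. By (9) and (15),
$$F_\mu-F_\lambda\ge c/\chi^2-\widetilde O(1/N).$$
While $\chi/Y\le8\Lambda^2$, we have $\chi=\widetilde O(1)$. By the drift principle, $\chi/Y\ge4\Lambda^2$ holds permanently after slow time $\widetilde O(1)$.

From then on, $\chi\le2\Lambda$ implies $\chi Y\le1$. The turn then contributes nonnegatively to $F_\mu$, so $F_\mu\ge c/\chi^2-\widetilde O(1/N)$. After a further slow time $\widetilde O(1)$, we have $\chi\ge\Lambda$ permanently.

*Step 3: the turn is not lost.* The quantity $e^\beta$ may have become very small, so here we use the exact token forces. A non-target token has force at least $-4p_i(1-p_*)$.

From the moment $\chi$ exceeds $\chi_0$, the non-target $\mathsf b$-tokens receive attention $O(e^\beta)$ at steps $k\le m$, and $\widetilde O(e^\beta/N)$ at the turn. Hence $F_\beta\ge-Cme^\beta$, and $e^{-\beta}$ grows by at most $Cm\eta_t$ per iteration. By (10), it was $O(1)$ at that moment. It is therefore $\widetilde O(S)$ at the end of Step 2.

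In Phase III, steps $k\le m$ have $1-p_*=O(e^\beta+1/\chi)$, and the turn has $p_*\ge ce^\beta$. Therefore
$$F_\beta\ge e^\beta\big[c\,\mathbb E\ell_{m+1}-Cm(e^\beta+1/\chi)-\widetilde O(1/N)\big].$$
If $\chi\ge\Lambda$ and $e^\beta\le1/\Lambda$, all steps other than the turn have total loss at most $\ell_*/2$. Then $\mathbb E\ell_{m+1}\ge\ell_*/2$, and so $F_\beta\ge c\ell_*e^\beta$.

Thus $e^{-\beta}$ decreases by at least $c\ell_*\eta_t$ per iteration. After slow time $\widetilde O(1)$, we have $e^\beta\ge1/(2\Lambda)$ permanently.

*Step 4: conclusion.* Every step $k\le m+1$ now has $p_*\ge c/\Lambda$. By (9) and the signs noted after (15),
$$F_\mu-F_\lambda-\tfrac12F_\beta\ge\tfrac12\sum_{k\le m+1}Af_A-\widetilde O(1/N)\ge c\ell_*/\Lambda .$$
Here we used that $Af_A=2p_*\ell$ in the ideal context. It follows that $\|F\|_*^2\ge1/(\bar S\,\widetilde O(1))$. By (5), the loss reaches $\ell_*$ within a further slow time $\widetilde O(1)$.

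The total slow time is $O(N^{2/3}\log N)+\widetilde O(1)=o(N^{3/4})$. This completes the proof of Lemma 3. ∎

### A.2 Proof of Theorem 2

In this proof, asymptotics refer to $t\to\infty$, and constants may depend on all the problem parameters. Fix a head, let $w$ be its direction, and define
$$\Gamma=\frac{\|w\|^2}4=2S-\frac74,\qquad M_t=\frac12\log\frac1{L_t},\qquad\kappa_t=\frac{\sqrt\Gamma\,\|F_t\|_*}{L_t},\qquad z_t=\frac{\eta L_t}\Gamma .$$
Lemma 2 gives $\kappa_t=O(1)$, and Theorem 1 gives $z_t=O(1/t)$. By (5) and the triangle inequality,
$$2M_t=\sum_{j<t}\kappa_j^2z_j+O(1),\qquad\|\theta^{(t)}\|\le\sqrt\Gamma\sum_{j<t}\kappa_jz_j . \tag{16}$$

By Lemma 4, each of $\mu,\lambda,\beta,\gamma$ eventually has the sign of the corresponding coordinate of $w$. Its magnitude is at least $M_t$ times the magnitude of that coordinate, minus $O(1)$. Therefore
$$\|\theta^{(t)}\|^2\ge\big(M_t\|w\|-O(1)\big)^2+\bar S(\nu-\lambda/S)^2 . \tag{17}$$

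**Step 1: $\kappa_t\ge1-O(t^{-1/2})$.** For head 1, this follows directly from Lemma 4.

For head 2, the direction $w_2'$ gives $\kappa_t\ge(1-o(1))\|w_2\|/\|w_2'\|$. By (16), $\|\theta^{(t)}\|\le(1+o(1))M_t\|w_2'\|$. Comparing with (17) gives
$$\bar S(\nu-\lambda/S)^2\le(4+o(1))M_t^2,\qquad|\lambda|\le3M_t .$$
Hence $\nu\le M_t$ eventually. Since $\Sigma\ge e^{2M_t-O(1)}$, we get $(N+DW)/\Sigma=O(e^{-M_t})=O(t^{-1/2})$. The bound for $w_2$ in Lemma 4 now proves the claim.

**Step 2: the limit.** Combining (16) and (17) shows that the partial sums of $(\kappa_j^2-\kappa_j)z_j$ are bounded above. By Step 1, the negative parts are $O(j^{-3/2})$. So the series converges absolutely, and $\sum_j|\kappa_j^2-1|z_j<\infty$.

Equation (5) also gives
$$\frac1{L_t}=\frac1{L_0}+\frac{\eta t}\Gamma+\sum_{j<t}\frac{(\kappa_j^2-1+O(z_j))\,z_j}{L_j}.$$
Since $1/L_j$ increases to infinity, Kronecker's lemma shows that the last sum is $o(1/L_t)$. Thus $\eta tL_t\to\Gamma$. Adding the two heads gives $4S-7/2$.

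Finally, (16) now yields $\|\theta^{(t)}\|\le M_t\|w\|+O(1)$. Together with the coordinate bounds behind (17), this forces $\theta^{(t)}/M_t\to w$. Since $M_t=\frac12\log t+O(1)$, the proof is complete. ∎

### A.3 Proof of Theorem 4

It suffices to study head 2. Lemmas 1 and 2 and formula (3) apply to the mixture. Let $M\in\{m,m^3\}$ be the depth of the sampled tree. Put $\omega=e^\beta/N$ and $\zeta=\sum_{k\ge1}k^{-2}\approx1.645$. Define $G$ and $G'$ as before, using the depth $M$.

**Step 1: the shortcut is learned.** Suppose that the slow variables are $O(\log N/N)$ and $\omega\le2.1m$. At step $k\le M+1$, the odds of stage $\mathsf b$ are $(1+\widetilde O(1/N))k\omega$. Up to factors $1+o(1)$,
$$g_k=\frac{2k\omega}{(1+k\omega)^3}\quad(k\le M),\qquad g_{M+1}\le2\min\{(M\omega)^2,\ (M\omega)^{-1}\}.$$

For $\omega\le\sqrt m$, each tree has $g_{M+1}=o(\sum_{k\le M}g_k)$. Indeed, the sum is at least $cM^2\omega$, $c/\omega$ and $c/\omega^2$ on the ranges $\omega\le1/M$, $1/M\le\omega\le1$ and $\omega\ge1$, respectively.

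For $\sqrt m\le\omega\le2.1m$, we have $G=(2\zeta+o(1))/\omega^2$ and $G'\le(1+o(1))/(m\omega)$. In both cases $G'\le0.7G$, so $F_\beta\ge0.3G\ge c/N$.

The late steps contribute $\widetilde O(N^{-2})$, since $\gamma\le0$. Thus the slow forces are $O(F_\beta)$. The slow variables move by $O(\beta/\bar S)=O(\log N/N)$ in total, which justifies the supposition by induction.

So either $\Sigma\le3$ forever, or $\omega$ enters $[2m,2.1m]$. At the moment of entry,
$$L\le1+\frac{\zeta+o(1)}{\omega^2}-\frac{1-o(1)}{m\omega}\le1-\frac1{20m^2}.$$
This bound persists by Lemma 2.

**Step 2: a wall in the landscape.** Suppose $\Sigma\in[m^7,2m^7]$, with the other parameters arbitrary. For both trees and all $2\le k\le M+1$, the odds of stage $\mathsf b$ are
$$(1+O(m^{-4}))\,\frac{e^\beta\,\Sigma}{N+2W}.$$
The expected number of middle steps is $j=(m+m^3)/2-1$. Therefore
$$L\ge(1-O(m^{-4}))\min_{\pi\in[0,1]}\big[j(1-\pi)^2+\pi^2\big]\ge1-\frac3{m^3}.$$
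This exceeds the bound of Step 1. Since $\Sigma$ cannot jump over the interval, $\Sigma<m^7$ at all times.

**Step 3: the loss stays large.** When $\Sigma<m^7$, (3) gives
$$u_M+u_{M+1}\le\log\frac{\Pi+R_{M+1}}{\Sigma+R_M}=o(1).$$
On each tree, one of these two steps thus has loss at least $1/4-o(1)\ge1/5$. ∎

## B Generalization Analysis

### B.1 Proof of Theorem 3

Put $\tau=\eta t$ and $\epsilon=5S/\tau$. By Theorem 1, some training tree has loss at most $\epsilon$. On it, both heads have odds of error at most $4\sqrt\epsilon$ at every step.

**Step 1: correct prefixes.** First suppose that the test tree is supplied with the correct previous outputs. Its context has at most $3\widetilde N$ tokens.

For head 1, every ratio between a non-target weight and the target weight also occurs on the training tree. So the odds of error are at most $12\widetilde N\sqrt\epsilon$.

For head 2, compare each test step with the training step of the same kind among $1$, $2$, $m+1$ and $m+2$. The weight of the wrong stage grows by a factor of at most $3\widetilde N$. Lemma 4 gives $\Sigma\ge N$ and $R_{m+1}\le\Pi$. So, by (3), the weight of the correct stage shrinks by a factor of at most $4D$.

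Both heads therefore put attention at most $\delta=48D\widetilde N\sqrt\epsilon$ on wrong tokens.

**Step 2: size of the matrices.** The Frobenius norm of a head's matrices is at most $\sum_{j<t}\eta\|F_j\|_*$. By (5) and the Cauchy–Schwarz inequality, the iterations with $\tau_j\le SN^{3/4}$ contribute $O(\sqrt{mSN^{3/4}})=O(S)$.

Later iterations have $\|F_j\|_*=O(L_j)=O(S/\tau_j)$, so they contribute $O(S\log\tau)$. Since $\tau\ge S^{10}$, we have $\widetilde m\,\delta\,S\log\tau=o(1)$.

**Step 3: autoregressive generation.** We show by induction that the output of each head at step $k$ has error at most $20k\delta$.

Assume this for all earlier steps. By Step 2, every score at step $k$ differs by at most $1$ from its value under the correct prefix. So the attention on wrong tokens is at most $e^2\delta$.

Each value vector is within $20(k-1)\delta$ of its counterpart in the correct prefix. That counterpart equals the desired output for correct tokens, and is within distance $2$ of it otherwise. The new error is thus at most
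$$20(k-1)\delta+2e^2\delta\le20k\delta .$$
Summing the squared errors over the $2\widetilde m$ steps gives
$$\mathcal L_{\rm test}=O(\widetilde m^3\delta^2)=O\big(\widetilde m^3D^2\widetilde N^2S/\tau\big).\qquad∎$$
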